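# Capacity of Single-Server Private Information Retrieval with Renewable Coded Side Information, to Within One Downloaded Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-server private information retrieval (PIR) when side information has to be paid for. A server holds $K$ messages and stores nothing on the user's behalf. The user retrieves one message per round, indefinitely, with zero error and with perfect privacy for the whole sequence of demands. Between rounds it keeps side information of the size of $M$ messages, coded in any way and obtained from the same server. The cost is the average download per round; uploads and secret randomness are free. If the user knows its demands in advance, we determine the minimum cost exactly for all $K$ and $M$. If the demands arrive one at a time, we show that the minimum cost exceeds this value by less than one message. In both cases the capacity is asymptotic to $2M/K$ when $1\ll M\ll K$. The converse covers nonlinear and interactive protocols. For demands that arrive one at a time, we also show that coding is essential. In the same regime, if the queries and the stored positions do not depend on the data, storing uncoded bits gives a capacity asymptotic to $M/K$, and storing whole messages gives only $\Theta(\sqrt M/K)$.

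## I. Introduction

A user who wants one of $K$ messages from a single server, and must hide its choice perfectly, has to download all of them [1]. Side information unknown to the server removes this obstacle. Kadhe et al. [2] showed that $M$ random messages reduce the download to $\lceil K/(M+1)\rceil$ messages. Heidarzadeh, Kazemi and Sprintson [3] showed that one secret linear combination of those messages does equally well. They also showed that a secret combination of all $K$ messages reduces the download to a single message. Stronger privacy requirements for coded side information were studied in [4], [5]. In all these results the side information is free and serves one request. The efficient protocols of [2], [3] disclose much of its secret description, so a user with further requests must obtain new side information.

Tandon [6] showed that a cache known to the servers can do no better than memory sharing, which costs $K-M$ messages with one server. He asked for the tradeoff when the cache is hidden and the cost of refreshing it is counted. Kazemi et al. [7] considered several rounds, with scalar-linear protocols, individual privacy, free initial side information, and a user who keeps every past answer. Reusable side information within one retrieval was studied in [8]. In cryptography, PIR with client preprocessing [9]–[12] uses secret parities as hints, which can be rebuilt by periodically streaming the database. The closest converses are those of Ishai, Shi and Wichs [13] and Hoover, Persiano and Yeo [14]. That line of work identifies $K/M$ as the order of the communication per request, up to constant or larger factors.

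Here we address Tandon's question for one server. The user starts with nothing, may keep $M$ messages' worth of data between rounds, and pays for everything it downloads. Note that $M$ measures storage here, whereas in [3] it counts the messages in a combination.

### A. Main Contributions

We consider two models. In Model I the user knows all its demands in advance, and we find the capacity for every $K$ and $M$. In Model II each demand is revealed in its own round. We show that this raises the minimum download cost by less than one message. Thus secret linear combinations are almost as useful as knowledge of the future.

In both models the cost is close to $K/(2M+1)$. For example, with $K=10^6$ and $M=1000$ it lies between $499.7$ and $500.8$ messages, against $999{,}000$ for memory sharing. This is about half of the cost $\lceil K/(M+1)\rceil$ in [2], where the side information is free. The converse allows arbitrary coding, interaction, and unlimited data-dependent uploads. Using a recent construction [16], we also show that the leading term is unchanged for fairly short messages when uploads and secret keys are counted, provided $M$ grows and is not too close to $K$.

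Finally, we compare coded and uncoded storage in Model II. For one retrieval, the first result of [3] shows that a combination of $M$ messages is as good as the messages themselves. Over many retrievals, coded storage is far better. For $1\ll M\ll K$ and data-independent queries and stored positions, the capacity is $\Theta(\sqrt M/K)$ with whole messages and $(1+o(1))M/K$ with uncoded bits. With coding it is $(2+o(1))M/K$.

## II. Problem Formulation

Write $[n]=\{1,\dots,n\}$. The server holds $X=(X_1,\dots,X_K)$, where the messages are independent and uniform on $\{0,1\}^L$. Entropies are measured in units of $L$ bits, so $H(X_i)=1$. Let $0\le M<K$ be real.

The user has a demand sequence $W=(W_1,W_2,\dots)$ with arbitrary entries in $[K]$. It has private randomness $R$, independent of $X$. After round $t$ it keeps *side information* $Z_t$, which takes at most $2^{ML}$ values. Initially $Z_0$ is empty. Working memory within a round is not restricted.

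In round $t$, the user and the server alternate a bounded number of queries and answers. These are finite bit strings and form the *transcript* $T_t$. Each query, the user's output, and $Z_t$ are functions of $R$, $Z_{t-1}$, the part of $T_t$ exchanged so far, and the demands known to the user. There are two models for this knowledge.

*Model I:* The user knows all of $W$ from the start.

*Model II:* In round $t$ the user knows $W_1,\dots,W_t$.

Each answer is a function of $X$ and the queries of the current round. Thus the user cannot employ the server as extra memory. The server may still remember everything when it tries to learn the demands.

A protocol must meet two conditions.

- *Privacy condition:* For every $n$, the distribution of $(X,T_1,\dots,T_n)$ is the same for all $W$.
- *Recoverability condition:* For all $W$ and $t$, the output of round $t$ equals $X_{W_t}$ with probability one.

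Each answer is drawn from a prefix-free set determined by the preceding part of $T_t$. Let $d_tL$ be the expected total length of the answers in round $t$. By privacy, $d_t$ does not depend on $W$. The *download cost* of a protocol is
$$D=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n d_t,$$
and its *rate* is $1/D$.

We call this problem *PIR with Renewable Coded Side Information*, and write PIR-RCSI–I and PIR-RCSI–II for the two models. Let $D_{I}$ and $D_{II}$ be the infima of $D$ over all $L$ and all protocols. The *capacities* are $C_I=1/D_I$ and $C_{II}=1/D_{II}$.

A PIR-RCSI–II protocol is *uncoded* if the following hold:

- Each round has one query.
- $Z_t$ consists of at most $ML$ bits of $X$.
- The query and the positions of these bits depend only on $R$ and $W_1,\dots,W_t$.

The answers remain arbitrary functions of the query and $X$. Let $D_{\rm bit}$ be the infimum of the cost over uncoded protocols. Let $D_{\rm msg}$ be the infimum over those that store only whole messages, as in [2].

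## III. Main Results

For integers $0\le j<\tau\le K$, let
$$M_{\tau,j}=\frac{\tau(\tau-1)+j(j+1)}{2\tau},\qquad D_{\tau,j}=\frac{K-j}{\tau}.$$
Let $\Delta:[0,K]\to\mathbb R$ be the lower convex envelope of the points $(M_{\tau,j},D_{\tau,j})$ and the point $(K,0)$.

**Theorem 1.** *For all $K$ and $0\le M<K$, the capacity of PIR-RCSI–I is*
$$C_I=1/\Delta(M).$$

**Theorem 2.** *For all $K$ and $0\le M<K$, the capacity of PIR-RCSI–II satisfies*
$$\Delta(M)\le 1/C_{II}\le\Delta(M)+1-\frac1K .$$

These theorems are proved in Sections IV and V. We do not determine where $1/C_{II}$ lies within the interval. When $2M+1\in[K]$, the theorems give
$$\frac{K}{2M+1}-\frac{2M+1}{4K}\le D_I\le D_{II}<\frac K{2M+1}+1. \tag{1}$$

For the upper bound in (1), take $\tau=2M+1$ and $j=0$. For the lower bound, put $m=M_{\tau,j}+\frac12$ and $d=D_{\tau,j}$. Then $(\tau-m)^2+j^2\le m^2$, so by Cauchy–Schwarz
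$$(K-dm)^2=\big(d(\tau-m)+j\big)^2\le m^2(1+d^2).$$
Hence $d\ge K/(2m)-m/(2K)$. The right side is convex in $m$ and negative at $m=K+\frac12$, so the bound passes to the envelope.

Since the costs are nonincreasing in $M$, (1) shows that both capacities are $(2+o(1))M/K$ when $M\to\infty$ and $M/K\to0$.

The next result, proved in Section V-C, shows that this leading term does not rely on free uploads, free keys or very long messages.

**Theorem 3.** *There is a constant $c$ such that the following holds with $\lambda=2^{c(\log\log K)^2}$. Suppose that $K\to\infty$, $M\to\infty$, $M=o(K/\lambda)$ and $L/\lambda\to\infty$. Then there is a PIR-RCSI–II protocol in which the user keeps at most $ML$ bits between rounds, including all secret randomness, and whose average upload plus download is $(1+o(1))KL/(2M)$ bits per round. This is asymptotically optimal.*

The last result, proved in Section VI, measures the value of coding.

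**Theorem 4.** *For every integer $1\le M<K$,*
$$\frac{(K-M)^2}{K(M+1)}\le D_{\rm bit}\le\frac{K-M}{M}.$$
*If moreover $M\le K/2^{13}$, then*
$$\frac{K}{2500\sqrt M}\le D_{\rm msg}\le \frac{3K}{\sqrt M}.$$

## IV. The PIR-RCSI–I Problem

### A. Proof of Converse for Theorem 1

We examine a window of $K$ rounds in which every message is demanded once. As in [13], [14], privacy makes the transcripts independent of the demands. Inequalities (2) and (3) below combine successive decoding with symmetry, in the manner of the coded caching converse in [15]. Inequality (5) compares windows that start at different times, and it makes the bound exact.

**Lemma 1.** *For every PIR-RCSI–I protocol with finite cost $D$, there are numbers $p_t,\delta_t\ge0$, $t\in[K]$, such that, with $h_t=K-\sum_{s\le t}(p_s+\delta_s)$,*
$$p_1+\dots+p_t\le M, \tag{2}$$
$$h_t\le (K-t)\,p_t, \tag{3}$$
$$\delta_t\le D, \tag{4}$$
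$$t\,\delta_{t+1}\le K-t-h_t\qquad(t<K). \tag{5}$$

*Proof:* Fix a large $n$. Let $\sigma$ be uniform on $\{0,\dots,n-1\}$ and let $\pi$ be a uniform permutation of $[K]$, independent of each other and of $(X,R)$. Set $W_{\sigma+t}=\pi_t$ for $t\in[K]$, and set all other demands to $1$. By privacy,
$$(X,T_1,\dots,T_{n+K})\ \text{ is independent of }\ (\sigma,\pi). \tag{6}$$
All information quantities below are conditioned on $(\sigma,\pi)$.

Write $T'_t=T_{\sigma+t}$, $X'_t=X_{\pi_t}$, and
$$V_t=(T'_1,X'_1,\dots,T'_t,X'_t).$$
View $V_K$ as a list of queries, answers and demanded messages. The *contribution* of an item $Y$ is $I(X;Y|V)$, where $V$ is the list of items before it. Let $\delta_t$ be the total contribution of the answers in $T'_t$. Let $p_t$ be the total contribution of the queries in $T'_t$ and of $X'_t$. By the chain rule, $h_t=H(X|V_t)$.

We prove (2)–(5) up to errors that vanish as $n\to\infty$. All the numbers lie in $[0,K]$, so a convergent subsequence then gives the lemma.

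*Proof of (2).* Let $Z=(Z_\sigma,R)$. Then $I(X;Z)=I(X;Z_\sigma|R)\le M$. For any item $Y$,
$$I(X;Z|V)-I(X;Z|V,Y)=I(X;Y|V)-I(X;Y|V,Z).$$
A query or a demanded message is a function of $(V,Z)$. For such an item, the right side equals its contribution. An answer is a function of $(V,X)$. For an answer, the right side equals $H(Y|V)-H(Y|V,Z)\ge0$. Summing over the items of $V_t$ proves (2).

*Proof of (3).* Let $s>t$. By (6), we may exchange $\pi_s$ and $\pi_t$, so
$$H(X'_s|V_t)\le H(X'_s|V_{t-1},T'_t)=H(X'_t|V_{t-1},T'_t)\le p_t .$$
Now use $h_t\le\sum_{s>t}H(X'_s|V_t)$.

*Proof of (4).* The contribution of an answer is at most its entropy given the preceding part of its own round. Hence $\delta_t\le\mathbb E\,d_{\sigma+t}\le D+o(1)$.

*Proof of (5).* Fix $t<K$. For $0\le k<r$, define
$$\varphi(r,k)=\sum_{A}H\big(A\,\big|\,X_{\pi_1},\dots,X_{\pi_t},\,T_{r-k},\dots,T_{r-1},\,T_r^{<A}\big).$$
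Here $A$ ranges over the answers of round $r$, and $T_r^{<A}$ is the part of $T_r$ before $A$. By (6), this quantity is the same for every value of $\sigma$. It is nonincreasing in $k$. It lies in $[0,K]$, since its terms belong to a chain-rule expansion of information about $X$.

By definition, $\delta_{t+1}=\mathbb E\,\varphi(\sigma+t+1,t)$. Expanding the following mutual information and dropping the terms of the queries gives
$$K-t-h_t=I(X;T'_1,\dots,T'_t\,|\,X'_1,\dots,X'_t)\ge\sum_{s=1}^t\mathbb E\,\varphi(\sigma+s,s-1).$$
The distributions of $\sigma+s$ and $\sigma+t+1$ differ by at most $K/n$ in total variation. Therefore
$$\mathbb E\,\varphi(\sigma+s,s-1)\ge\mathbb E\,\varphi(\sigma+t+1,s-1)-\frac{K^2}{n}\ge\delta_{t+1}-\frac{K^2}n .$$
Summing over $s$ proves (5). ∎

**Lemma 2.** *Every PIR-RCSI–I protocol, for any $L$, has $D\ge\Delta(M)$.*

*Proof:* Assume that $D$ is finite, and take the numbers of Lemma 1. Put
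$$y_t=\sum_{s\le t}(1-p_s),\qquad z_t=\frac{1-p_t}{t},\qquad \psi_t=\frac{\delta_1+\dots+\delta_t-y_{t-1}}t,$$
with $y_0=0$. Put also
$$g_t=K-t-h_t=\delta_1+\dots+\delta_t-y_t=t(\psi_t-z_t).$$
Inequality (3) says that $(K-t)\,tz_t\le g_t$. Equivalently,
$$z_t\le\frac{\psi_t}{K-t+1}. \tag{7}$$
Since $(t+1)\psi_{t+1}=g_t+\delta_{t+1}$, inequality (5) gives
$$\psi_{t+1}\le \frac{g_t}t=\psi_t-z_t\qquad(t<K). \tag{8}$$

Fix $\gamma\in(0,K]$. Let $\tau=\lceil\gamma\rceil$ and $w=\gamma-\tau+1\in(0,1]$. Define $\beta_t=t$ for $t<\tau$, and $\beta_\tau=w\tau$. By (2),
$$M\ge p_1+\dots+p_{\tau-1}+wp_\tau=\gamma-\sum_{t=1}^{\tau}\beta_tz_t. \tag{9}$$

To bound the last sum, let
$$\theta_t=\frac{\beta_{t+1}+\dots+\beta_\tau}{K-t}\quad(0\le t<\tau),\qquad\theta_\tau=0 .$$
These numbers satisfy
$$(K-t+1)\,\theta_{t-1}=\beta_t+(K-t)\,\theta_t\qquad(1\le t\le\tau). \tag{10}$$
Let $j$ be the largest $t\in\{0,\dots,\tau-1\}$ with $t<\theta_t$. It exists because $\theta_0>0$. Write $\theta=\theta_j$. Then $\beta_t\ge\theta_t$ for $j<t\le\tau$. By (10), $\theta$ is an average of $\beta_{j+1}$ and $\theta_{j+1}$. Thus
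$$j<\theta\le j+1 .$$

For $j<t\le\tau$, applying (8), (7) and (10) in turn gives
$$\beta_tz_t+\theta_t\psi_{t+1}\le\theta_t\psi_t+(\beta_t-\theta_t)z_t\le\theta_{t-1}\psi_t ,$$
where the term $\theta_\tau\psi_{\tau+1}$ is read as zero. These inequalities telescope, and $\sum_{t\le j}\beta_tz_t=y_j$. Hence
$$\sum_{t=1}^\tau\beta_tz_t\le y_j+\theta\psi_{j+1}.$$

The right side is at most $\theta D$, in each of two cases.

- If $y_j\le0$, then (4) gives $\psi_{j+1}\le D-y_j/(j+1)$. The claim follows from $\theta\le j+1$.
- If $y_j>0$, then $j\ge1$, and (8) and (4) give $\psi_{j+1}\le g_j/j\le D-y_j/j$. The claim follows from $\theta>j$.

By (9), we obtain $M+\theta D\ge\gamma$. The definition of $\theta$ also gives
$$\theta(K-j)=\gamma\tau-\frac{\tau(\tau-1)}2-\frac{j(j+1)}2 .$$
Consequently,
$$M+\theta D\ \ge\ \gamma\ =\ M_{\tau,j}+\theta D_{\tau,j}. \tag{11}$$

It remains to choose $\gamma$. The function $\Delta$ is convex, piecewise linear, positive on $[0,K)$ and zero at $K$. A linear piece containing $M$ therefore lies on a line $m+\theta'd=\gamma$ with $\theta'>0$. Every point $(m,d)$ that defines $\Delta$ satisfies $m+\theta'd\ge\gamma$. In particular, $0<\gamma\le K$.

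Apply (11) with this $\gamma$. Since $M_{\tau,j}+\theta'D_{\tau,j}\ge\gamma$ and $D_{\tau,j}>0$, we have $\theta'\ge\theta$. Hence
$$M+\theta'D\ge\gamma=M+\theta'\Delta(M),$$
which gives $D\ge\Delta(M)$. ∎

### B. Proof of Achievability for Theorem 1

If all side information is rebuilt at once and then used up, the memory is half empty on average. The following protocol avoids this by rebuilding different parts of the messages at different times.

Fix $0\le j<\tau\le K$ and a power of two $q\ge\max\{K,2\}$. Let $\alpha_1,\dots,\alpha_K\in\mathbb F_q$ be distinct.

*Staggered Refresh (SR) Protocol:*

*Step 1:* Each message consists of $\tau$ symbols of $\mathbb F_q$. The $s$th symbols of all messages form *slice* $s$, a vector $x\in\mathbb F_q^K$. In round 1 the server sends the whole database. Afterwards, slice $s$ is *refreshed* in the rounds congruent to $s$ modulo $\tau$. At the end of a round, the *counter* $u\in\{0,\dots,\tau-1\}$ of a slice is the number of rounds still to come before its next refresh round.

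*Step 2:* For a slice with counter $u$, the user keeps $\max\{u,j\}$ distinct coordinates of $x$. These include the coordinates demanded in the next $u$ rounds.

*Step 3:* If the slice is not refreshed in the current round, the user reads the demanded coordinate from memory. It then discards a coordinate, if necessary, to satisfy Step 2 for the new counter.

*Step 4:* If the slice is refreshed, the server sends $\sum_i\alpha_i^kx_i$ for $0\le k<K-j$. The user holds $j$ coordinates and solves a Vandermonde system for the others. It outputs the demanded coordinate and applies Step 2 with $u=\tau-1$.

**Lemma 3.** *The SR protocol is a PIR-RCSI–I protocol with storage $M_{\tau,j}$ and cost $D_{\tau,j}$. Moreover, $D_I\le\Delta(M)$.*

*Proof:* Recoverability follows from Steps 3 and 4. The transcripts are fixed functions of $X$, so privacy holds.

After every round, each counter value belongs to exactly one slice. The storage is therefore
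$$\frac1\tau\sum_{u=0}^{\tau-1}\max\{u,j\}=M_{\tau,j}.$$
Every round after the first downloads $(K-j)/\tau$ messages.

The point $(K,0)$ is attained by downloading the database once and keeping it. We may split every message into parts and run independent protocols on the parts. This preserves both conditions and attains every rational convex combination of the points. Continuity of $\Delta$ completes the proof. ∎

## V. The PIR-RCSI–II Problem

### A. Proof of Converse for Theorem 2

Every PIR-RCSI–II protocol is also a PIR-RCSI–I protocol. Lemma 2 therefore gives $D_{II}\ge\Delta(M)$.

### B. Proof of Achievability for Theorem 2

The user can no longer store the symbol it will need in a future round. It stores a secret linear combination for that round instead. It later converts the combination into the demanded symbol by changing one coefficient. This conversion is the full-support protocol of [3], with uniform coefficients as in the two-server scheme of [1].

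Let $e_i$ be the $i$th unit vector.

*Coded Staggered Refresh (CSR) Protocol:*

*Step 1:* The slices, counters and first round are as in the SR protocol. The user has independent uniform secret vectors $c_2,c_3,\dots\in\mathbb F_q^K$.

*Step 2:* In round $t\ge2$, the user sends $v_t=c_t+e_{W_t}$. For each slice $x$ that is not being refreshed, the server returns $v_t\cdot x$. The user subtracts the stored symbol $c_t\cdot x$ and obtains $x_{W_t}$.

*Step 3:* If $t>\tau$, the user holds $v_{t-j}\cdot x,\dots,v_{t-1}\cdot x$ for the slice $x$ being refreshed. By a fixed rule, it selects a smallest set of unit vectors that spans $\mathbb F_q^K$ together with $v_{t-j},\dots,v_{t-1}$. It requests the corresponding coordinates and recovers $x$. If $t\le\tau$, it requests the whole slice.

*Step 4:* After round $t$, for each slice $x$ with counter $u$, the user keeps $c_{t+1}\cdot x,\dots,c_{t+u}\cdot x$. These symbols were computed when the slice was last recovered. The user also keeps the answers $v_r\cdot x$ already received in the $j$ rounds preceding the next refresh of this slice.

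**Lemma 4.** *The CSR protocol is a PIR-RCSI–II protocol with storage at most $M_{\tau,j}$ and cost at most $D_{\tau,j}+1-1/\tau+1/q$. Moreover, $D_{II}\le\Delta(M)+1-1/K$.*

*Proof:* No step uses a future demand, and Steps 2 and 3 recover every symbol of $X_{W_t}$.

For any $W$, the vectors $v_t$ are independent, uniform, and independent of $X$. The transcripts are fixed functions of $X$ and these vectors. This proves privacy.

A slice with counter $u$ occupies at most $u+\max\{j-u,0\}=\max\{u,j\}$ symbols. The storage is thus at most $M_{\tau,j}$, as in Lemma 3.

Each of the $j$ vectors in Step 3 lies in the span of the preceding ones with probability at most $1/q$. For $t>\tau$, Step 3 therefore downloads at most $K-j+j/q$ symbols in expectation. Step 2 downloads $\tau-1$ symbols. Dividing by $\tau$ gives the stated cost.

Finally, let $q\to\infty$, use $\tau\le K$, and split the messages as in Lemma 3. ∎

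### C. Proof of Theorem 3

We replace the vectors $c_t$ by vectors with short descriptions. The tool is the decoding identity of Ball, Podolskii and Prior [16, Eq. (1) and Theorem 11], in the following form.

For a suitable constant $c$ and all large $K$, there are a prime $p$, a random seed $\rho$, and keys $\kappa(i,\rho)$ for $i\in[K]$, with these properties:

- Seeds, keys and elements of $\mathbb F_p$ have at most $\lambda$ bits.
- The distribution of $\kappa(i,\rho)$ does not depend on $i$.
- Each key $\kappa$ specifies one linear form $a_\kappa$ on $\mathbb F_p^K$. Each seed $\rho$ specifies a list $b_\rho$ of at most $\lambda$ linear forms.
- For every $x\in\mathbb F_p^K$, the symbol $x_i$ is determined by $i$, $\rho$, $a_{\kappa(i,\rho)}(x)$ and $b_\rho(x)$.

Choose an integer $s\to\infty$ with $s\lambda=o(L)$ and $s=o(M)$. Encode each message as $s$ vectors over $\mathbb F_p$, each of length $\lceil L/(s\log_2p)\rceil$. Each vector fits in $L'=(1+o(1))L/s$ bits. This gives $s$ slices, to which linear forms are applied componentwise. Let $\tau$ be a multiple of $s$. After an initial download of the database, download each slice in full every $\tau$ rounds, with the slices spaced $\tau/s$ rounds apart.

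For each round $t$, the user draws an independent key $\kappa_t$ when it first needs it. For a slice $x$ with counter $u$, it keeps $a_{\kappa_t}(x)$ for the next $u$ rounds $t$.

In round $t$, the user samples $\rho_t$ from the distribution of $\rho$ conditioned on $\kappa(W_t,\rho)=\kappa_t$. It sends $\rho_t$ and receives $b_{\rho_t}(x)$ for every slice. It then recovers $X_{W_t}$ and erases $\kappa_t$. For every $W$, the seeds $\rho_t$ are independent copies of $\rho$ and are independent of $X$. Hence privacy holds.

The counters sum to at most $\tau(s+1)/2$. Including the keys and a clock, the user stores at most
$$\frac{\tau(s+1)}2L'+\tau\lambda+O(\log\tau)=(1+o(1))\frac{\tau L}2$$
bits. We may therefore take $\tau=(2-o(1))M$. The average communication is
$$\frac{KsL'}\tau+O(\lambda L)=(1+o(1))\frac{KL}{2M}.$$
Optimality follows from Lemma 2, which holds for every $L$, and the lower bound on $\Delta$ in Section III. ∎

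## VI. The PIR-RCSI–II Problem with Uncoded Storage

### A. Proof of Converse for Theorem 4

The bound for bits holds in each round separately. It adapts the index coding argument used for uncoded caching in [17].

**Lemma 5.** *Every uncoded protocol has $d_t\ge (K-M)^2/(K(M+1))$ for all $t$.*

*Proof:* Fix $W_1,\dots,W_{t-1}$, and let $S$ be the set of positions stored before round $t$. Its distribution does not depend on $W_t$. By privacy, neither does that of the query $Q$.

Draw $Q$. For each $i\in[K]$, draw $S^i$ from the conditional distribution of $S$ given $Q$ when $W_t=i$. Each $S^i$ has the same distribution as $S$. For fixed $Q,S^1,\dots,S^K$, the answer $A$ is a function of $X$, and $X_i$ is a function of $A$ and the bits $X_{S^i}$. Hence, for any collection $F$ of bits of $X$,
$$H(A|F)\ge H(X_i|F,X_{S^i})+H(A|F,X_{S^i},X_i).$$
Apply this successively along an ordering of $[K]$. It shows that $LH(A)$ is at least the number of bits $b$ with the following property: if $b$ belongs to message $i$, then it lies neither in $S^i$ nor in any earlier $S^k$.

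Call a bit of message $i$ *missing* if it is not in $S^i$. Let $n_b$ be the number of sets $S^k$ that contain $b$. In a uniformly random ordering, a missing bit is counted with probability $1/(1+n_b)$.

The expected number of missing bits is $KL-\mathbb E|S|\ge(K-M)L$. Also $\sum_b(1+n_b)\le KL(M+1)$. By Cauchy–Schwarz,
$$d_tL\ge\mathbb E\sum_{b\text{ missing}}\frac1{1+n_b}\ge\frac{(K-M)^2L^2}{KL(M+1)} .$$
Dividing by $L$ gives the claim. ∎

For whole messages we need many rounds. We hide a small random set of messages. The user's storage avoids this set with a probability that is not too small, and in that case the user decodes without it. On the other hand, the answers rarely permit so many random demands to be decoded without it. The comparison is in the spirit of Karger's counting of small cuts [18].

We use Shearer's inequality for submodular functions (see [19]). Let $F$ be nondecreasing and submodular on the subsets of a finite set $\Omega$, with $F(\emptyset)=0$. If a random subset $U$ contains each element with probability at least $\eta$, then
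$$\mathbb E F(U)\ge \eta F(\Omega). \tag{12}$$

**Lemma 6.** *If $1\le M\le K/2^{13}$, then $D_{\rm msg}\ge K/(2500\sqrt M)$.*

*Proof:* Take a protocol that stores whole messages, and let $D$ be any number greater than its cost. Lemma 5 gives $D\ge3$. Put $\tau=\lfloor K/(192D)\rfloor$. If $\tau=0$, then $D>K/192$ and we are done.

*Fixing the queries.* Some $\tau$ consecutive rounds have $\sum d_t\le\tau D$. Number them $1,\dots,\tau$. Fix all earlier demands, and let $W_1,\dots,W_\tau$ be independent and uniform. Let $S_t\subseteq[K]$ index the messages stored after round $t$. Let $N$ count the rounds with $W_t\in S_{t-1}$. In Model II, $W_t$ is independent of $S_{t-1}$, so $\mathbb EN\le\tau M/K$.

Once the queries $Q$ of these rounds are fixed, the answers $A=(A_1,\dots,A_\tau)$ are fixed functions of $X$. By Markov's inequality, there is a value of $Q$ for which
$$\sum_tH(A_t)\le3\tau D\le\frac K{64},\qquad\mathbb E[N|Q]\le\frac{3\tau M}K .$$
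Condition on this value. By privacy, the demands remain independent and uniform. The database remains uniform and independent of the demands and the sets $S_t$. Below, entropies are taken over $X$ alone.

*The messages used in the window.* Let
$$U=S_0\cup\dots\cup S_{\tau-1}\cup\{W_1,\dots,W_\tau\}.$$
For each realization of $R$ and the demands, $X_U$ is a function of $(A,X_{S_0})$. Thus $H(X_U|A)\le M$.

Put $\eta=64M/K$ and $B=\{i:\mathbb P(i\in U)\ge\eta\}$. The set functions
$$f(E)=H(X_E|A),\qquad g(E)=H(A|X_{[K]\setminus E})$$
are nondecreasing, submodular and zero on $\emptyset$. Applying (12) to $f$ and $U\cap B$ gives $\eta f(B)\le M$. Hence
$$|B|\le H(A)+f(B)\le K/32 .$$

Write $\bar B=[K]\setminus B$. For each realization of $U$,
$$|U\setminus B|=H(X_{U\setminus B}|A,X_B)+I(X_{U\setminus B};A|X_B)\le M+g(\bar B)-g(\bar B\setminus U).$$
By (12), $\mathbb E\,g(\bar B\setminus U)\ge(1-\eta)g(\bar B)$. Therefore $\mathbb E|U\setminus B|\le M+\eta H(A)\le2M$. Markov's inequality now gives
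$$\mathbb P\big(|U\setminus B|\le8M,\ N\le\tau/8\big)\ge1-\frac14-\frac{24M}K\ge\frac12 . \tag{13}$$

*Hiding random messages.* Let $m=\lceil768D\rceil$. Draw $i_1,\dots,i_m$ uniformly from $[K]$, independently of each other and of everything else. Put $E_k=\{i_1,\dots,i_k\}\setminus B$.

For a set $E$, let $F_t(E)$ consist of those $i\notin B\cup E$ for which $X_i$ is a function of $A_t$ and the messages outside $E\cup\{i\}$. This set shrinks as $E$ grows. Let $\mathcal G$ be the event that
$$W_t\in B\cup F_t(E_m)\quad\text{for at least }7\tau/8\text{ of the rounds }t .$$

We first bound $\mathbb P(\mathcal G)$ from below. If $E_m\cap U=\emptyset$, then recoverability gives $W_t\in B\cup F_t(E_m)$ whenever $W_t\notin S_{t-1}$. By (13),
$$\mathbb P(\mathcal G)\ge\tfrac12(1-8M/K)^m\ge\tfrac12e^{-16Mm/K}. \tag{14}$$

For an upper bound, consider a round with $H(A_t)\le12D$. At least $3\tau/4$ rounds are of this kind. The quantity $H(A_t|X_{[K]\setminus E_k})$ is nondecreasing in $k$, and it increases by $1$ whenever $i_k\in F_t(E_{k-1})$. This happens for at most $12D\le m/64$ values of $k$.

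Call step $k$ *successful* if $i_k\in F_t(E_{k-1})$ or $|F_t(E_{k-1})|<K/32$. Given the earlier steps, each step is successful with probability at least $1/32$. If $|F_t(E_m)|\ge K/32$, then the second alternative never occurs, so at most $m/64$ steps are successful. The Chernoff bound gives
$$\mathbb P\big(|F_t(E_m)|\ge K/32\big)\le e^{-m/256}.$$

By Markov's inequality, except with probability $8e^{-m/256}$, at least $5\tau/8$ rounds satisfy $|B\cup F_t(E_m)|\le K/16$. In that case, $\mathcal G$ requires $W_t\in B\cup F_t(E_m)$ in at least $\tau/2$ of these rounds. The demands are independent of $E_m$, so this has probability at most $2^\tau16^{-\tau/2}$. Thus
$$\mathbb P(\mathcal G)\le8e^{-m/256}+2^{-\tau}. \tag{15}$$

*Comparing the bounds.* Since $16M/K\le1/512$ and $m\ge2304$, we have $8e^{-m/256}\le\frac14e^{-16Mm/K}$. Then (14) and (15) give $\tau\le2+24Mm/K$.

Put $r=K/D$. Using $\tau\ge r/192-1$ and $m\le769D$, we obtain
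$$r^2\le576r+192\cdot24\cdot769\,M .$$
Hence $r\le576+1883\sqrt M\le2500\sqrt M$. Letting $D$ decrease to the cost of the protocol proves the lemma. ∎

### B. Proof of Achievability for Theorem 4

Both protocols run in cycles with independent randomness. In the first round of a cycle, the user downloads the whole database and selects its side information.

*Case 1 (uncoded bits):* We use the coded caching scheme of Maddah-Ali and Niesen [20]. Suppose there are $J$ users and $JM/K$ is an integer. For a suitable $L$, the scheme assigns $ML$ uncoded bits to each user. Any list of demands can then be met by a broadcast of
$$\frac{J(1-M/K)}{1+JM/K}<\frac{K-M}M$$
messages.

As in private caching [21], our user hides among virtual users. Identify $[K]$ with $\mathbb Z_K$, and index $J=K^n$ virtual users by $\mathbb Z_K^n$. The user picks a secret uniform $v\in\mathbb Z_K^n$ and stores the cache of virtual user $v$. In the $k$th of the next $n$ rounds, with demand $w$, it sends $b=w-v_k$. The server sends the broadcast for the demands in which each virtual user $v'$ wants message $v'_k+b$.

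*Case 2 (whole messages):* We use the partitioning scheme of [2] with fresh side information in each round. Let $s=\lfloor\sqrt M\rfloor$. Add zero messages until the total number is a multiple of $s+1$. The user draws $s$ independent uniform $s$-subsets of the indices and stores the corresponding messages.

In the $k$th of the next $s$ rounds, the user adds the demand index to the $k$th subset. If that index is already present, it adds a uniform index from outside the subset instead. It extends this block uniformly to a partition into blocks of size $s+1$, and sends the unordered partition. The server returns the bitwise sum of each block.

**Lemma 7.** *These protocols meet the privacy and recoverability conditions. They give $D_{\rm bit}\le(K-M)/M$ and $D_{\rm msg}\le3K/\sqrt M$.*

*Proof:* In Case 1, virtual user $v$ decodes message $v_k+b=w$. The queries are independent and uniform for every demand sequence. The cost is at most $K/(n+1)+(K-M)/M$, and $n$ is arbitrary.

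In Case 2, the user either holds the demanded message or recovers it from the sum of its block. By symmetry, this block is uniform among the $(s+1)$-sets that contain the demand index. The partitions are therefore independent and uniform for every demand sequence. The storage is at most $s^2\le M$, and the cost is at most
$$\frac K{s+1}+\left\lceil\frac K{s+1}\right\rceil\le\frac{3K}{\sqrt M}.$$
This proves both bounds. ∎
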